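# The Update Time of Learning One-Recursive Prolog Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

One-recursive programs are divide-and-conquer Prolog programs with local variables, such as `append`, `reverse` and `insertion-sort`. Krishna Rao proposed to learn them from positive examples consistently, conservatively and with polynomial update time. We determine how far this can be achieved by deterministic learners for total, deterministic programs.

Suppose that recursive predicates are nested $d\ge2$ deep and the sample has length $N$. Update time $N^{d+o(1)}$ suffices if the conjectures may be finite tables or programs with cuts. Under the Strong Exponential Time Hypothesis, no consistent learner achieves $O(N^{d-\varepsilon})$. Under the Exponential Time Hypothesis, no polynomial of fixed degree suffices for all depths. These lower bounds hold for every representation of conjectures, however many examples the learner reads before converging.

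We also give a complexity-theoretic statement equivalent to the existence of a polynomial learner for all depths. For the larger class of linearly-moded programs, we prove an exponential lower bound unconditionally. Finally, recognizing one-recursive programs is NP-hard when their size inequalities are not supplied.

## 1. Introduction

In the theory of inductive inference founded by Gold [6] and Blum and Blum [2], a learner reads examples one at a time and must eventually settle on a correct program. A common standard of efficiency, associated with Angluin [1], makes three further demands. Each conjecture must agree with the examples read, it may be abandoned only when refuted, and it must be computed in polynomial time.

Krishna Rao [10] introduced linearly-moded programs, in which linear size inequalities control the local variables. To obtain efficient learning, he studied the subclass of one-recursive programs [11] (see also [12]). Theorem 2 of [11] states that an inference algorithm for this subclass meets the three demands. It does not state for which programs the algorithm converges. We ask whether any algorithm can meet these demands and converge on the whole class.

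Earlier negative results do not answer this question. Cohen [5] and Kietz [9] proved hardness results for logic programs in the PAC model, which bounds the number of examples. A bound on update time alone lets the learner postpone its work, as Pitt [13] observed. Case and Kötzing [3] showed that consistent and conservative learners can do this too.

The closest earlier work concerns the cost of consistency. Wiehagen and Zeugmann [16] showed that, unless P = NP, pattern languages cannot be learned consistently in polynomial time from positive and negative data when the conjectures are patterns. Stein [15] obtained a hierarchy and a characterization for consistent learning with bounded update time in a recursion-theoretic setting. We know of no earlier determination of the update exponent for a class of recursive logic programs.

We show that the exponent is governed by the nesting depth $d$ of recursive predicates. For total deterministic one-recursive programs, we prove the following.

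- A consistent learner for depth $d\ge2$ with update time $O(N^e)$, $e\ge1$, solves satisfiability of circuits with $\nu$ inputs in time $2^{e\nu/d}$, up to a polynomial factor (Theorem 4).
- Exponent $d$ is attained up to logarithmic factors, with tables and programs with cuts as conjectures (Theorem 5). It is therefore optimal under the Strong Exponential Time Hypothesis.
- One exponent serves all depths if and only if all languages decidable in simultaneous polynomial time and linear space lie in a single class $\mathrm{DTIME}(n^k)$ (Theorem 6). This is false under the Exponential Time Hypothesis and true if P = PSPACE.

The main construction simulates machines within the narrow syntax of [11], without losing a level of nesting. That syntax allows one auxiliary call per clause, only shallow patterns in the inputs of a head, no accumulators and no growth of data. Our programs also use no built-in predicates.

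## 2. Preliminaries

We use the types of [11].

```
Nat     ::= 0 | s(Nat)
List    ::= [ ] | [item | List]
ListNat ::= [ ] | [Nat | ListNat]
Btree   ::= void | tree(Btree, item, Btree)
```

Items are further constants, named by binary strings and ordered lexicographically. The built-in predicates are $=$, $\ne$ and the order comparisons on items and on `Nat`.

The *basic patterns* are `0`, `s(X)`, `[ ]`, `[H|L]`, `void` and `tree(T1,Y,T2)`. They are called the first two generic expressions in [11]. The *recursive subterms* of these patterns, and of their instances, are those in the positions of `X`, `L`, `T1` and `T2`.

**Definition 1** The *parametric size* $[t]$ of a term is a linear expression. It is $X$ for a variable $X$, zero for `0`, `[ ]` and `void`, and $1+[t_1]+\dots+[t_n]$ for any other term $f(t_1,\dots,t_n)$. The *size* $|t|$ is its value when every variable is 1. Both measures extend to sequences by addition. The *length* $\|A\|$ of an atom or program $A$ is its number of characters.

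Each predicate has an *annotation*, which gives every position a type and declares it an input or an output. We write $p(\mathbf s;\mathbf t)$ for an atom with inputs $\mathbf s$ and outputs $\mathbf t$.

All programs are *well-typed*. This means that arguments have their declared types and that data flows from left to right. Thus every variable in an input of a body atom occurs in an input of the head or an output of an earlier body atom. Every variable in an output of the head occurs in an input of the head or an output of a body atom.

**Definition 2** A program $P$ has a designated *target predicate*. Its set $G(P)$ of *examples* consists of the well-typed atoms of that predicate in the least Herbrand model. We ignore the name of the target predicate. The program is *deterministic* if no predicate has two different outputs for the same input in this model. It is *total* if $G(P)$ contains an atom for every well-typed ground input.

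**Definition 3** A *presentation* of $P$ is an infinite sequence whose set of members is $G(P)$. A *learner* is a deterministic algorithm that knows the annotation of the target, reads a presentation and outputs a conjecture after each example. It may retain any information between examples. A conjecture is a string denoting a set of atoms under some fixed interpretation.

The learner *identifies* a class if, on every presentation of every $P$ in the class, its conjectures are eventually one fixed string denoting $G(P)$. The following properties are required only on such presentations.

- It is *consistent* if each conjecture contains all the examples read.
- It is *conservative* if it keeps any conjecture that contains the new example.
- It has *update time* $O(\tau(N))$ if each example is processed in that time, where $N$ is the total length of the examples read. The constant factor may depend on $P$, but $\tau$ may not.

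Time is measured on a random access machine with logarithmic cost, except that DTIME refers to Turing machines. The two models simulate each other with a fixed polynomial overhead. We write $\tilde O(x)$ for $O(x\log^{O(1)}x)$.

We use two hypotheses on formulas with $\nu$ variables [8]. The *Exponential Time Hypothesis* (ETH) says that, for some $\delta>0$, 3-SAT cannot be solved in time $O(2^{\delta\nu})$. The *Strong* hypothesis (SETH) says that for every $\delta<1$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{\delta\nu})$.

We also need the locking sequence lemma of Blum and Blum [2]. *If a learner identifies $P$, there is a finite sequence $\sigma$ of examples of $P$ after which the conjecture denotes $G(P)$ and is not changed by any further examples of $P$.* It has the following standard consequence.

**Lemma 1** *Let $\tau(N)$ be $N^e$ or $2^{\delta N}$, with $e\ge1$ and $\delta>0$ rational. Suppose that a consistent learner identifies a class $\mathcal C$ with update time $O(\tau(N))$, and let $P\in\mathcal C$. Then there are a finite set $S\subseteq G(P)$ and an algorithm running in time $\tilde O(\tau(\|A\|))$ that decides whether $A\in G(P)$, provided that $S\cup\{A\}\subseteq G(P')$ for some $P'\in\mathcal C$.*

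**Proof.** Let $\sigma$ be a locking sequence, $S$ its set of members and $H$ the conjecture after $\sigma$. The algorithm contains the state of the learner after $\sigma$ as a constant. It gives $A$ to the learner and runs it for the time allowed on presentations of $P$. It accepts if the learner finishes with conjecture $H$.

If $A\in G(P)$, this happens. Otherwise $\sigma A$ begins a presentation of $P'$, so the next conjecture contains $A$ and is not $H$. ∎

## 3. Linearly-moded programs

We first recall the class of [10] and show that a restriction of it is necessary for efficient learning.

**Definition 4** Let $I$ assign to each predicate $p$ a set $I(p)$ of its input positions. For $A=p(\mathbf s;\mathbf t)$, let $LI(A)$ be the inequality
$$\sum_{i\in I(p)}[s_i]\ \ge\ [\mathbf t].$$
A program is *linearly-moded with respect to $I$* if each clause $A_0\leftarrow A_1,\dots,A_k$, with built-in atoms omitted and $A_j=p_j(\mathbf s_j;\mathbf t_j)$, satisfies two conditions:

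1. $LI(A_1),\dots,LI(A_{j-1})$ imply $[\mathbf s_0]\ge[\mathbf s_j]$, for $1\le j\le k$;
2. $LI(A_1),\dots,LI(A_k)$ imply $LI(A_0)$.

Here the variables range over nonnegative numbers. A program is *linearly-moded* if some such $I$ exists.

**Remark:** By induction on derivations, every atom in the least Herbrand model satisfies its inequality. Hence, in the evaluation of a call with input size $n$, all calls to predicates of the program have input and output size at most $n$.

**Theorem 1** *There is a $\delta>0$ such that no consistent learner with update time $O(2^{\delta N})$ identifies all total deterministic linearly-moded programs for* `p(in:ListNat, out:ListNat)`. *Here the auxiliary predicates may use one further type, of words over a fixed finite alphabet.*

**Proof.** We adapt Shapiro's simulation of alternating machines [14]. By the time hierarchy theorem, some $B\subseteq\{0,1\}^*$ in $\mathrm{DTIME}(2^{O(n)})$ cannot be decided in time $O(2^n)$ on a random access machine. Alternating linear space equals $\mathrm{DTIME}(2^{O(n)})$ [4]. So, after enlarging the alphabet and adding a step counter, we obtain an alternating one-tape machine for $B$ that uses only its input cells and halts on every branch.

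Treat tape letters as unary function symbols, with `[ ]` as the empty word. A configuration is a triple $(q,l,r)$, where $l$ is the reversed tape to the left of the head and $r$ is the rest.

Consider a state $q$ and patterns $l\in\{[\,],a(L)\}$ and $r\in\{[\,],b(R)\}$, where $a,b$ are letters. The machine specifies successors $(q_i,l_i,r_i)$, $1\le i\le k$, with $[l_i,r_i]=[l,r]$. If $q$ is existential, take the clauses
$$\mathit{acc}_q(l,r)\leftarrow \mathit{acc}_{q_i}(l_i,r_i)\quad(1\le i\le k),$$
$$\mathit{rej}_q(l,r)\leftarrow \mathit{rej}_{q_1}(l_1,r_1),\dots,\mathit{rej}_{q_k}(l_k,r_k).$$
If $q$ is universal, exchange $\mathit{acc}$ and $\mathit{rej}$. Accepting states count as universal and rejecting states as existential, both with $k=0$. All positions of these predicates are inputs.

Add the following clauses, where `q0` is the initial state and `a0`, `a1` are the input letters.

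```
conv([ ]; [ ]) ←
conv([0|T]; a0(W))    ← conv(T; W)
conv([s(X)|T]; a1(W)) ← conv(T; W)
p(T; [ ]) ← conv(T; W), acc_q0([ ], W)
p(T; T)   ← conv(T; W), rej_q0([ ], W)
```

The resulting program $P$ is linearly-moded when $I$ selects all input positions. Exactly one of $\mathit{acc}$ and $\mathit{rej}$ holds for each initial configuration, so $P$ is total and deterministic.

Take $S$ from Lemma 1, and let $m$ bound the number of entries in its input lists. Form $P'$ by replacing `T` in the last two clauses by each of the lists $[X_1,\dots,X_j]$, $0\le j\le m$, and adding the unit clause $p([X_1,\dots,X_{m+1}|R];[\,])$. This program is in the class. It contains $S$ and maps all longer lists to `[ ]`.

Now let $x$ be a word of length $n>m$, written as a list over `0` and `s(0)`. Lemma 1 decides whether $p(x;[\,])\in G(P)$, that is, whether $x\in B$. This atom has length at most $\beta n$ for a constant integer $\beta$. With $\delta=1/(2\beta)$, we contradict the choice of $B$. ∎

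## 4. One-Recursive Programs

**Definition 5** [11] A linearly-moded program without mutual recursion is *one-recursive* if every clause has the form
$$p(\mathbf s_0;\mathbf t_0)\leftarrow \mathit{builtins},\ p(\mathbf s_1;\mathbf t_1),\dots,p(\mathbf s_k;\mathbf t_k),$$
possibly followed by one *auxiliary* atom $q(\mathbf s;\mathbf t)$ with $q\ne p$, subject to three conditions:

- (a) for $i\ge1$, $\mathbf s_i$ arises from $\mathbf s_0$ by replacing the leftmost term by one of its recursive subterms;
- (b) each term of $\mathbf s_0$ is a variable or a basic pattern, and $|\mathbf s_0|\ge|\mathbf t_0|$;
- (c) the terms of $\mathbf t_1,\dots,\mathbf t_k$ are distinct variables that do not occur in $\mathbf s_0$.

As in Section 5 of [11], an auxiliary atom is allowed only when $k\ge1$.

**Definition 6** A predicate without recursive clauses has *depth* 0. The depth of any other predicate is one more than the largest depth of an auxiliary predicate that it calls, or 1 if it calls none. The depth of a program is that of its target.

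**Example 1** The usual program for `append` has depth 1. The programs for `reverse` and `preorder` in [11] call `append` and have depth 2.

Call a one-recursive program *pure* if it satisfies the following conditions.

- It uses only `Nat` and `ListNat`, and has no built-in atoms.
- The outputs of its body atoms are distinct new variables.
- No two clauses for the same predicate have unifiable head inputs.

Pure programs are deterministic. Let $\mathcal H_d$ be the class of pure total programs of depth at most $d$ for `p(in:Nat, in:ListNat, out:ListNat)`. Our lower bounds on learning hold for this small class, and hence for every class containing it.

### 4.1 Recognition

Theorem 1 of [11] states that one-recursive programs can be recognized in polynomial time. Conditions (a)–(c) are indeed easy to check. However, the definition also asks for a mapping $I$. If $I$ has to be found, that statement fails unless P = NP.

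**Theorem 2** *It is NP-hard to decide whether a well-typed program is one-recursive.*

**Proof.** We reduce from VERTEX COVER. Given a graph on $\{1,\dots,n\}$ and a bound $k\le n$, write $\mathbf A=A_1,\dots,A_n$ and $\mathbf b=s(B_2),\dots,s(B_n)$. All positions have type `Nat`. For each edge $ij$, take the clauses
$$q_{ij}(X,X;X)\leftarrow$$
$$g(s(C),\mathbf A;Z)\leftarrow g(C,\mathbf A;W),\ q_{ij}(A_i,A_j;Z).$$
Add the unit clauses $g(0,\mathbf A;0)$ and $h(0,B_2,\dots,B_n;0)$, and the clause
$$h(s(C),\mathbf b;s^{n-k}(Z))\leftarrow h(C,\mathbf b;W),\ g(0,s(0),\dots,s(0);Z).$$
Conditions (a)–(c) hold, so only the existence of $I$ is in question.

Suppose that $I$ exists. Let $V$ be the set of vertices $i$ such that the position of $A_i$ is in $I(g)$. Each $I(q_{ij})$ is nonempty, by its unit clause. If $i,j\notin V$ for an edge $ij$, set $A_i=A_j=Z=1$ and all other variables to 0. This violates condition 2 in the corresponding clause for $g$. So $V$ is a cover.

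In the last clause, set $Z=|V|$ and all other variables to 0. The inequalities of the body hold. Condition 2 then gives $n\ge n-k+|V|$, so $|V|\le k$.

Conversely, let $V$ be a cover with $|V|\le k$. Let $I(g)$ select the $A_i$ with $i\in V$, let $I(q_{ij})$ select one endpoint in $V$, and let $I(h)$ select all inputs. Condition 1 holds without using its premises. Condition 2 follows from $Z\le A_i$ for some $i\in V$ in the recursive clauses for $g$, and from $Z\le|V|\le k$ in the last clause. It is immediate for the unit clauses. ∎

### 4.2 Iterating a transducer

A one-recursive program cannot enlarge its data, so a finite control has to be paid for out of the input. We keep the constructors of cells that have been read but not yet rewritten, and record the state by the argument positions in which they are kept. The view of constructors as reusable tokens is due to Hofmann [7].

For a bit string $u=b_1\cdots b_n$, let $\langle u\rangle$ be the list $[b_n,\dots,b_1]$, with 1 written as `s(0)`. Its size is $w(u)=n+b_1+\dots+b_n$. We write $\langle u\rangle W$ for the same list with tail $W$, and $\lambda$ for the empty string.

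**Definition 7** A *weighted transducer* $\mathcal T$ has finitely many states $q$ with integer weights $\omega(q)$. The initial state $q_0$ has weight 0 and all others have positive weight. For each state $q$ and bit $b$ there is at most one *move* $(q,b)\to(q',v)$, which writes the bit string $v$. Every move satisfies
$$\omega(q')+w(v)\le\omega(q)+w(b).\tag{1}$$
Let $f(u)$ be the string written on input $u$, or $\lambda$ if the transducer gets stuck. For $W$ in `ListNat`, put $F(W)=\langle f(u)\rangle$, where $\langle u\rangle$ is $W$ with every positive entry replaced by 1.

We construct a program $P_d(\mathcal T)$ for each $d\ge2$. Introduce a state $\bot$ of weight 1, without moves, to mean "stuck". Give each state $q$, including $\bot$, its own group of $\omega(q)$ argument positions of type `Nat`, called *registers*. Let $r$ be their total number. Let $\kappa(q)$ be the $r$-tuple with `s(0)` in the group of $q$ and `0` elsewhere. These tuples are distinct, and $|\kappa(q)|=\omega(q)$.

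The predicate `step` has one unit clause for each choice of $x$ and $\mathbf k=k_1,\dots,k_r$, where each of these terms is `0` or `s(V)` with a fresh variable `V`. Suppose that setting these variables to `0` turns $(x,\mathbf k)$ into $(b,\kappa(q))$, and that there is a move $(q,b)\to(q',v)$. Then the clause is
$$\mathit{step}(s(U),x,\mathbf k,W;\ \langle v\rangle W,\kappa(q'))\leftarrow$$
In every other case it is
$$\mathit{step}(s(U),x,\mathbf k,W;\ [\,],\kappa(\bot))\leftarrow$$

The remaining $2d$ clauses follow. Here `K`, `K1` and `K2` are $r$-tuples of variables, $3\le i\le d$, and the target is `p_d`.

```
sweep([ ], K; [ ], K) ←
sweep([X|Xs], K; Z, K2) ← sweep(Xs, K; W, K1),
                          step(s(0), X, K1, W; Z, K2)

p_2(0, T; T) ←
p_2(s(C), T; Z) ← p_2(C, T; W), sweep(W, 0,...,0; Z, K)

p_i(0, T; T) ←
p_i(s(C), T; Z) ← p_i(C, T; W), p_{i-1}(C, W; Z)
```

**Example 2** Take a transducer with states $q_0$ and $q$, where $\omega(q)=2$. The moves $(q_0,1)\to(q,\lambda)$ and $(q,0)\to(q_0,01)$ rewrite $10$ as $01$. They give the following clauses, in which the third register belongs to $\bot$.

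```
step(s(U), s(V), 0, 0, 0, W;  W, s(0), s(0), 0) ←
step(s(U), 0, s(V1), s(V2), 0, W;  [s(0),0|W], 0, 0, 0) ←
```

**Lemma 2** *The program $P_d(\mathcal T)$ belongs to $\mathcal H_d$. On input $(c,W)$, it returns the result of applying $F$ to $W$ exactly $\binom c{d-1}$ times.*

**Proof.** Let $I$ select all inputs of `step` and `sweep`, and only the second input of each `p_i`. We check Definition 4.

In a `step` clause of the first kind, the input has parametric size at least $w(b)+\omega(q)+W$. The output has parametric size $w(v)+\omega(q')+W$, so (1) applies. In a clause of the second kind, the output has size 1, which is covered by $s(U)$.

For the recursive clause of `sweep`, write $K$ for the sum of the variables in the tuple `K`, and similarly for the other tuples. The two body inequalities give, in turn,
$$1+X+Xs+K\ \ge\ 1+X+K_1+W\ \ge\ Z+K_2.$$
The first inequality is condition 1 for the call to `step`. Together they give condition 2.

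For the recursive clause of `p_i`, the first body atom gives $T\ge W$. Hence $1+C+T\ge C+W$, which bounds the input of the auxiliary call. That call gives $W\ge Z$, so $T\ge Z$. This argument also covers $i=2$.

Condition 1 for the recursive calls and condition 2 for the base clauses are immediate. The size requirement in (b) follows for `step` from its inequality, by setting all variables to 1. For `sweep` it reads $r\ge r$ and $r+3\ge r+1$. For `p_i` it reads $1\ge1$ and $3\ge1$. The other syntactic conditions, including purity, are visible in the clauses. The depths of `step`, `sweep` and `p_i` are 0, 1 and $i$.

Every call to `step` matches exactly one clause, so the program is total. By induction on the list, `sweep` started with zero registers returns the reversed output and the encoded state of the transducer. If the transducer has got stuck, it returns `[ ]` and $\kappa(\bot)$. Its list output is therefore $F(W)$.

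Thus `p_2` applies $F$ exactly $c$ times. By induction on $i$ and $c$, the predicate `p_i` applies it $\binom c{i-1}$ times, since $\binom c{i-1}+\binom c{i-2}=\binom{c+1}{i-1}$. ∎

### 4.3 Simulating machines

By a *machine* we mean a deterministic one-tape Turing machine that never leaves the cells of its nonempty input. The first and last cells are marked. A halted machine repeats its configuration.

Write a configuration of a machine $M$ as a word, with the state attached to the scanned letter. A letter is *accepting* if it carries an accepting state. Let $\Gamma$ consist of all letters of configurations and a separator $\#$. There is a function $\varphi:\Gamma^3\to\Gamma\setminus\{\#\}$ that gives the next content of a cell from its left neighbour, itself and its right neighbour. A missing neighbour is read as $\#$.

Put $\ell=|\Gamma|$. Encode the letters by the distinct strings of length $\ell$ with exactly one 1. Extend this encoding, $\mathrm{code}$, to words by concatenation. The code of every letter has weight $\ell+1$.

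The transducer $\mathcal T_M$ has initial state $q_0=(\#,\lambda)$. Its other states are the pairs $(\alpha,u)$, where $\alpha\in\Gamma$ and $u$ is a nonempty bit string shorter than $2\ell$. The weight of $(\alpha,u)$ is $w(u)$. From any state $(\alpha,u)$, its moves on bit $b$ are as follows.

1. If $ub$ is shorter than $2\ell$, go to $(\alpha,ub)$ and write nothing.
2. If $ub=\mathrm{code}(\beta\gamma)$, where $\beta$ is not accepting and $\beta,\gamma\ne\#$, go to $(\beta,\mathrm{code}(\gamma))$ and write $\mathrm{code}(\varphi(\alpha,\beta,\gamma))$.
3. If $ub=\mathrm{code}(\beta\#)$, where $\beta$ is not accepting and $\beta\ne\#$, go to $q_0$ and write $\mathrm{code}(\varphi(\alpha,\beta,\#)\,\#)$.

There are no other moves. Each move satisfies (1) with equality.

For inputs $x_1,\dots,x_k$ with initial configurations $y_1,\dots,y_k$, where $k\ge1$, define the atom
$$A(c;x_1,\dots,x_k)=p_d\big(s^c(0),\ \langle\mathrm{code}(y_1\#\cdots y_k\#)\rangle;\ [\,]\big).$$

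**Lemma 3** *This atom is an example of $P_d(\mathcal T_M)$ if and only if $M$ accepts some $x_i$ in fewer than $\binom c{d-1}$ steps.*

**Proof.** Let $y_1,\dots,y_k$ be any configurations, and run $\mathcal T_M$ on $\mathrm{code}(y_1\#\cdots y_k\#)$. It starts each block in $q_0$. It rewrites a letter after reading its right neighbour, while $\alpha$ holds the old value of its left neighbour.

If some $y_i$ is accepting, the transducer gets stuck and $f$ returns $\lambda$. Otherwise $f$ returns the nonempty string $\mathrm{code}(y_1'\#\cdots y_k'\#)$, where $y_i'$ is the successor of $y_i$. Also $f(\lambda)=\lambda$. So $t$ applications of $f$ give $\lambda$ exactly when an accepting configuration occurs at one of the times $0,\dots,t-1$. Now apply Lemma 2. ∎

The argument for polynomial update time in [11] uses the fact that an example can be checked against a program in polynomial time. This holds for each fixed deterministic program (Lemma 5 below). It does not hold uniformly in the program, unless P = PSPACE.

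**Theorem 3** *Given a pure total one-recursive program $P$ and an atom $A$, it is PSPACE-hard to decide whether $A\in G(P)$.*

**Proof.** Fix a machine $M$ with a PSPACE-complete language. For some integer $a$, it accepts an input $x$ of length $n$ within $2^{an}$ steps, if at all. Take $d=an+2$ and $c=2(d-1)$. Then $\binom c{d-1}\ge2^{d-1}>2^{an}$. Since $\mathcal T_M$ is fixed, both $P_d(\mathcal T_M)$ and $A(c;x)$ can be written in polynomial time. Apply Lemma 3. ∎

## 5. Lower bounds for learning one-recursive programs

Theorem 3 does not yet bound learners, because a learner chooses its own conjectures and need not evaluate them. We use Lemma 1 instead. For this we must show that an atom $A(c;x_1,\dots,x_k)$, even when false, is compatible with the locking sequence for some program *of the same depth*.

**Lemma 4** *Let $d\ge2$ and let $e\ge1$ be rational. Suppose that a consistent learner identifies $\mathcal H_d$ with update time $O(N^e)$. Then for every machine $M$ there is a constant $m$ for which the following problem can be solved in time $\tilde O(z^e)$.*

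*The input consists of $c\ge d-1$ and nonempty words $x_1,\dots,x_k$, with $x_1$ longer than $m$. The number $z$ is $c$ plus the total length of the words. The question is whether $M$ accepts some $x_i$ in fewer than $\binom c{d-1}$ steps.*

**Proof.** Apply Lemma 1 to $P=P_d(\mathcal T_M)$. Let $m\ge1$ bound the sizes of all input lists in the resulting set $S$.

We define a transducer $\mathcal T'$ that imitates $\mathcal T_M$ and counts the moves since the last visit to $q_0$. Its states are the initial state $(q_0,0)$ and the pairs $(q,j)$ with $q\ne q_0$ and $1\le j\le m$. The weight of $(q,j)$ is $\omega(q)$. A move $(q,b)\to(q',v)$ of $\mathcal T_M$ gives a move from $(q,j)$ on $b$ that writes $v$ and leads

- to $(q_0,0)$, if $q'=q_0$;
- to $(q',j+1)$, if $q'\ne q_0$ and $j<m$.

In the remaining case there is no move. Condition (1) is inherited, and only the initial state has weight 0. So $P'=P_d(\mathcal T')$ belongs to $\mathcal H_d$.

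The two transducers agree on strings of length at most $m$. A list of size at most $m$ has at most $m$ entries, and $F$ does not increase size. By Lemma 2, $P$ and $P'$ therefore agree on all such lists, for every $c$. Hence $S\subseteq G(P')$.

Now let $A=A(c;x_1,\dots,x_k)$. Since $x_1$ is longer than $m$, the transducer $\mathcal T_M$ does not return to $q_0$ during its first $m+1$ moves on the string encoded in $A$. So $\mathcal T'$ gets stuck on that string. As $c\ge d-1$, the program $P'$ makes at least one sweep and returns `[ ]`.

Thus $S\cup\{A\}\subseteq G(P')$, whether or not $A\in G(P)$. The atom $A$ has length $O(z)$ and can be written in time $\tilde O(z)$. Lemmas 1 and 3 finish the proof. ∎

**Theorem 4** *Let $d\ge2$ and let $e\ge1$ be rational. If a consistent learner identifies $\mathcal H_d$ with update time $O(N^e)$, then satisfiability of Boolean circuits with $\nu$ inputs and length $n$ can be decided in time $2^{e\nu/d}n^{O(1)}$. Consequently, for any representation of conjectures:*

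1. *under SETH, no consistent learner identifies $\mathcal H_d$ with update time $O(N^{d-\varepsilon})$, for any $\varepsilon>0$;*
2. *under ETH, no consistent learner identifies $\bigcup_d\mathcal H_d$ with update time $O(N^e)$, for any constant $e$.*

**Proof.** We split the variables, as is usual in reductions from satisfiability [17]. Put $a=\lceil\nu/d\rceil$. For each assignment $\rho$ to the first $a$ variables, let $x_\rho$ consist of the circuit, $\rho$ and polynomially many blank cells.

A fixed machine $M$ runs through the completions of $\rho$, evaluates the circuit on each, and accepts if one satisfies it. For some integer $b$ and all large $n$, the length of $x_\rho$ lies between $n$ and $n^b$, and $M$ halts within $2^{\nu-a}n^b$ steps.

Take $c=d\,2^an^b$. Since $ad\ge\nu$,
$$\binom c{d-1}\ \ge\ \Big(\frac c{d-1}\Big)^{d-1}\ >\ 2^{a(d-1)}n^b\ \ge\ 2^{\nu-a}n^b.$$
So the circuit is satisfiable exactly when $M$ accepts one of the $2^a$ words $x_\rho$ in fewer than $\binom c{d-1}$ steps.

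For $n>m$, Lemma 4 applies with $z\le(d+1)2^an^b$. It takes time $2^{e\nu/d}n^{O(1)}$, which also covers writing its input. The finitely many shorter circuits are handled by a table.

For statement 1, choose a rational $e$ with $\max(1,d-\varepsilon)\le e<d$. For statement 2, fix the exponent $e$ of the learner and let $d$ be arbitrarily large. ∎

**Remark:** For each $d$, the hard target $P_d(\mathcal T_M)$ is a single program, independent of the learner. The time bound is used only on presentations of that program. Conservativeness is not used at all.

## 6. Algorithm for learning one-recursive programs

We now show that exponent $d$ is attainable. The algorithm combines Gold's identification by enumeration [6] with the delaying technique of [13, 3]. Its purpose is to show that Theorem 4 is tight. We claim no bound on the number of examples it needs.

The algorithm does not test programs for determinism. It reads each one-recursive program $Q$ as if every clause ended with a cut. Precisely, the value of a call is given by the first clause that succeeds when its body atoms are answered by their own values. It is undefined if no clause succeeds.

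This definition is well founded, because recursive calls shrink the leftmost argument and there is no mutual recursion. Every value obtained belongs to the least Herbrand model. If $Q$ is deterministic, induction on derivations shows that every well-typed atom of the model is obtained. Write $\hat Q$ for the resulting partial function of the target predicate.

**Lemma 5** *Fix $d\ge1$, and let $Q$ be one-recursive of depth at most $d$.*

1. *Whether an atom of length $n$ belongs to $\hat Q$ can be decided in time $n^d(\|Q\|+\log n)^{O(1)}$, uniformly in $Q$.*
2. *For fixed $Q$, a Turing machine computes $\hat Q$ on inputs of length $n$ in simultaneous polynomial time and space $O(n^3)$.*

**Proof.** By the remark after Definition 4, all calls have input and output size at most $n$. Recursive calls change only the leftmost argument. At most $2n+1$ terms are reached from that argument by repeatedly taking recursive subterms, counting the argument itself. Evaluate the predicate on these terms from the smallest upwards, and store the values.

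Each value requires at most $\|Q\|$ attempts to apply a clause. Each attempt makes at most one auxiliary call, to a predicate of smaller depth. The total number $t_j$ of attempts for depth at most $j$ therefore satisfies
$$t_0\le\|Q\|,\qquad t_j\le(2n+1)\|Q\|(1+t_{j-1}).$$
Hence $t_d\le\|Q\|(6n\|Q\|)^d$.

For statement 1, first replace the items in the atom and the program by their ranks. Keep one shared node for each distinct ground term, using a balanced search tree. Store with each numeral its value in binary. Equality tests, comparisons and constructor operations then cost a polynomial in $\log(n\|Q\|)$. So an attempt costs $(\|Q\|+\log n)^{O(1)}$, apart from its auxiliary call.

For statement 2, write terms out in full, and discard the stored values of a call when it returns. At most $d+1$ calls are active. Each stores $O(n)$ values. A value has $O(n)$ symbols, each of length $O(n)$. ∎

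The procedure below is given a Turing machine that enumerates descriptions $h_1,h_2,\dots$ of partial functions on the well-typed inputs. A *table* is a finite set of ground unit clauses.

```
Procedure Infer;
begin H := empty table; S := ∅; N := 0;
  repeat
    read an example A; add A to S; N := N + ‖A‖;
    if A does not belong to H then
    begin
      run the enumerator from the start for ⌊log N⌋ steps;
      if some description printed in full contains all of S
        then H := the first such description
        else H := the table S
    end;
    output H
  forever
end
```

**Lemma 6** *Let $e\ge1$. Suppose that membership of $A$ in a description $h$ can be tested in time $\|A\|^e(\|h\|+\log\|A\|)^{O(1)}$. Then* **Infer** *identifies every total function in the enumeration, consistently and conservatively, with update time $\tilde O(N^e)$.*

**Proof.** Consistency and conservativeness are immediate. An update examines at most $\log N$ descriptions, each of length at most $\log N$. The current conjecture is either a table or a description within the same length bound. Since $\sum_{A\in S}\|A\|^e\le N^e$, the time bound follows.

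Let $h_j$ be the first description of the target function. As the target is total, each earlier description misses some example. From some stage on, these examples are all in $S$, and $h_j$ is printed within $\lfloor\log N\rfloor$ steps.

Any later change of conjecture leads to $h_j$, which is then kept. If there is no later change, the current conjecture contains every example. It is a partial function containing the total target function, so the two are equal. ∎

**Theorem 5** *For every annotation and every $d\ge1$, the total deterministic one-recursive programs of depth at most $d$ are identified by a consistent and conservative learner with update time $\tilde O(N^d)$. Its conjectures are tables and one-recursive programs of depth at most $d$, read with cuts.*

**Proof.** These programs can be enumerated. There are finitely many mappings $I$ for each program, and implications between linear inequalities are decidable. Apply Lemma 6 to the functions $\hat Q$, using Lemma 5(1). ∎

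The last theorem identifies exactly the assumption needed for the whole class.

**Theorem 6** *The following statements are equivalent, when any representation of conjectures is allowed.*

1. *For every annotation, some consistent and conservative learner identifies all total deterministic one-recursive programs with update time $O(N^e)$, for some constant $e$.*
2. *Some consistent learner identifies $\bigcup_d\mathcal H_d$ with update time $O(N^e)$, for some constant $e$.*
3. *There is a $k$ such that $\mathrm{DTIME}(n^k)$ contains every language decidable by a Turing machine in simultaneous polynomial time and linear space.*

*All three are false under ETH and true if P = PSPACE.*

**Proof.** Statement 1 implies statement 2.

Assume statement 2, with $e$ a positive integer. Let $B$ be decidable in simultaneous polynomial time and linear space. By the usual one-tape simulation and tape compression, $B$ is decided by a machine $M$ in the sense of Section 4.3 within $n^j$ steps, for some integer $j\ge1$ and all large $n$.

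Put $d=j+1$ and $c=dn$, so that $\binom c{d-1}\ge(c/j)^j>n^j$. Lemma 4, with a single word, decides $B$ in time $\tilde O(n^e)$. The exponent does not depend on $B$. Passing to Turing machines gives statement 3.

Assume statement 3, with $k$ a positive integer. Let $P$ be total, deterministic and one-recursive. Consider the language of triples $(\mathbf s,i,\chi)$ such that the $i$-th character of the output of $P$ on $\mathbf s$ is $\chi$, where a blank marks positions past the end. Pad each triple with $\|\mathbf s\|^3$ extra characters.

By Lemma 5(2), this language is decidable in simultaneous polynomial time and linear space. So it lies in $\mathrm{DTIME}(n^k)$. An input of length $n$ has an output of length $O(n^2)$. Hence the function of $P$ is computable in time $O(n^{3k+2})$, and the exponent is independent of $P$.

Now enumerate all pairs consisting of a Turing machine and a unary integer $a$. Let a pair describe the partial function given by the well-typed outputs that the machine produces within $an^{3k+2}$ steps. Lemma 6 gives statement 1.

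Under ETH, statement 2 is false by Theorem 4. Finally, every linear-space language reduces in linear time to the acceptance problem for linear bounded automata, which is in PSPACE. If P = PSPACE, one polynomial bounds the time for this problem, and statement 3 follows. ∎

Thus the assumption in Theorem 4(2) cannot be removed without proving P ≠ PSPACE.

## 7. Conclusion

The size discipline of one-recursive programs makes each deterministic program computable in polynomial time, but the degree can grow with every nested recursive predicate. Under SETH, a consistent learner must pay this degree in full, whatever conjectures it uses. Under ETH, no algorithm with the consistency and fixed polynomial update time stated in Theorem 2 of [11] converges on all total deterministic one-recursive programs. The same bounds apply to the two extensions proposed in [11], to several recursive arguments and to other ways of splitting the input, as long as they contain the one-recursive programs.

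Two questions remain. The first is whether exponent $d$ can be attained when every conjecture must itself be a deterministic one-recursive program of depth at most $d$. The second is which restrictions on auxiliary predicates permit convergence from few examples, since a bound on depth is used here only to control the update time.
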